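# Consistency of inductive linearizations: weaker conditions, exact cases, and coNP-completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive linearization of a binary quadratic program multiplies linear constraints by variables or their complements and replaces the products by continuous variables. It is consistent if each new variable is forced to equal its product at every feasible binary point. Mallach (2021) stated three conditions as necessary and sufficient for consistency. We show that they are not necessary and replace them by two weaker sufficient conditions. For a fixed set of original constraints in $n$ variables, these can reduce the number of linearization constraints by a factor of order $n$. For a class of linearizations that we call simple, the new conditions are also necessary if the original constraints are assignment equations, if the feasible set is sufficiently rich, or if consistency is required for all right hand sides. Just outside this class, deciding consistency is coNP-complete, already for the quadratic assignment problem. The sufficiency result extends to monomials of any degree.

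**Keywords** Binary quadratic programming · Binary polynomial programming · Linearization · Computational complexity

**Mathematics Subject Classification** 68Q17 · 90C09 · 90C11 · 90C20

## 1 Introduction

We consider binary quadratic programs (BQPs) of the form

$$\min\{f_0(x) \mid f_1(x)\le 0,\dots,f_p(x)\le 0,\ Ax\le b,\ x\in\{0,1\}^N\},$$

where $N=\{1,\dots,n\}$ and $f_0,\dots,f_p$ are quadratic. Let $P$ be the set of products that occur in these functions. The inductive linearization of Mallach (2021) multiplies selected linear constraints by selected factors $x_j$ or $1-x_j$ until every product of $P$ has appeared. Each resulting product $x_ix_j$ is then replaced by a variable $y_{ij}\in[0,1]$. No further constraints link $y$ to $x$, so one has to know which selections force $y_{ij}=x_ix_j$. Such selections are called *consistent*.

Theorem 4 of Mallach (2021) states that consistency is equivalent to three conditions, recalled below as Conditions 1–3. The sufficiency part is correct, but the necessity part is not: a selection can be consistent although every product violates the conditions. We reopen the question and obtain the following results.

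- Two weaker conditions suffice for consistency (Theorem 2). For a fixed set of original constraints they can save a factor $(1/4-o(1))n$ in the number of linearization constraints, and no saving of larger order is possible (Theorem 6).
- For *simple* selections, the new conditions are also necessary in three settings: assignment equations, sufficiently rich feasible sets, and consistency for all right hand sides (Theorem 2). If only equations are multiplied, simple means that each product violating Condition 1 or 2 occurs in just one linearization constraint.
- If such products may occur in two linearization constraints, deciding consistency is coNP-complete for the quadratic assignment problem (Theorem 4). Unless P = NP, no conditions that can be checked in polynomial time are therefore exact in general.
- The sufficiency result holds in every degree (Theorem 5). Given one constraint with positive coefficients on all variables and $2\le D\le n/3$, it linearizes all monomials of degree at most $D$ with $O\big(\binom{n}{D-1}/D\big)$ constraints. For constraints of this kind, that is optimal up to an absolute constant (Theorem 7).

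Section 2 reviews earlier work. The new conditions are developed in Sect. 3, and the recognition problem is treated in Sect. 4. Section 5 covers higher degrees, Sect. 6 contains applications, and Sect. 7 concludes.

## 2 Related linearization methods

The standard linearization of Glover and Woolsey (1974) adds three inequalities per product. The reformulation-linearization technique (RLT) of Adams and Sherali (1986) also multiplies the constraints by all variables and their complements. Sherali and Adams (1990) extended it to multipliers of higher degree, and Sherali et al. (1998) showed that structured constraints can take over the role of the variable bounds in this process.

Liberti (2007) proposed to carry out only some of these multiplications when the constraints are assignment equations. Mallach (2018) corrected the selection rule, and Mallach (2021) extended it to arbitrary linear constraints. To our knowledge, the latter is the most general consistency result for such selections. A computational evaluation is given in Mallach (2024).

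Other work saves constraints by different means. Liberti and Pantelides (2006) and Sherali et al. (2012) show by linear algebra that multiplied equations make some product identities follow from the others, which must still be enforced. The example in Sect. 6.2 uses this effect. Zhang et al. (2010) study particular reductions of the formulation of Adams and Johnson (1994) for the quadratic assignment problem. Punnen and Kaur (2024) aggregate the standard inequalities and call consistent models "precise". We know of no earlier result on the complexity of deciding consistency.

## 3 Consistency of inductive linearizations

### 3.1 The setting and a counterexample

We follow the notation of Mallach (2021). A working set $K=K_E\cup K_I$ of constraints is given:

$$\sum_{i\in I_k}a_k^ix_i=b_k\quad(k\in K_E),\qquad\qquad \sum_{i\in I_k}a_k^ix_i\le b_k\quad(k\in K_I).$$

As in that paper, we assume $a_k^i>0$ for $i\in I_k$ and $b_k\ge0$. Other signs can be removed by complementing variables. An *assignment equation* has all coefficients and the right hand side equal to one. Let $X\subseteq\{0,1\}^N$ be any set of points that satisfy the constraints of $K$, for instance the feasible set of the BQP.

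A *scheme* is a choice of multiplier sets $M_k^E,M_k^+,M_k^-\subseteq N$. It generates the linearization constraints

$$\sum_{i\in I_k}a_k^iy_{ij}=b_kx_j\qquad (k\in K_E,\ j\in M_k^E),\tag{1}$$

$$\sum_{i\in I_k}a_k^iy_{ij}\le b_kx_j\qquad (k\in K_I,\ j\in M_k^+),\tag{2}$$

$$\sum_{i\in I_k}a_k^i(x_i-y_{ij})\le b_k(1-x_j)\qquad (k\in K_I,\ j\in M_k^-).\tag{3}$$

Products $ij$ are unordered, so $y_{ij}$ and $y_{ji}$ denote the same variable in $[0,1]$. A square $y_{jj}$ may be kept or replaced by $x_j$, and our results hold for either choice. Let $Q$ be the set of products whose variables occur.

We call each of (1)–(3) a *row at $j$*. Rows of types (1) and (2) are *upper* rows, and rows of types (1) and (3) are *lower* rows. The scheme is *consistent at $x\in X$* if its rows imply $y_{ij}=x_ix_j$ for all $ij\in Q$. It is *consistent* if this holds at every $x\in X$. In these terms, Mallach's conditions require the following of every $ij\in Q$.

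**Condition 1** *The product $ij$ occurs in an upper row at $j$.*

**Condition 2** *The product $ij$ occurs in an upper row at $i$.*

**Condition 3** *The product $ij$ occurs in a lower row.*

**Example 1** Take the constraints $u_1+u_2+u_3=1$ and $z_1+z_2+z_3\le2$. Multiply the first by each $z_j$ and the second by each $1-u_i$. With $y_{ij}$ standing for $u_iz_j$, this gives

$$\sum_{i}y_{ij}=z_j\quad(j=1,2,3),\qquad\qquad\sum_j(z_j-y_{ij})\le2(1-u_i)\quad(i=1,2,3).$$

At a feasible binary point, the equations and the bounds give $y_{ij}\le z_j$. For the index $i$ with $u_i=1$, the inequality then forces $y_{ij}=z_j$ for all $j$. The equations set the remaining variables to zero, so the scheme is consistent. Yet there is no upper row at any $u_i$, so all nine products violate Condition 1 or 2.

The missing rows are not linear consequences of the others. The point with $u_i=z_j=y_{1j}=1/3$ and $y_{2j}=y_{3j}=0$ satisfies all constraints above and violates $\sum_jy_{1j}\le2u_1$.

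### 3.2 Consistency at a single point

Fix $x\in X$, and let $s_k=b_k-\sum_{i\in I_k}a_k^ix_i\ge0$ be the slack of constraint $k$. A product $ij\in Q$ is *on* if $x_ix_j=1$ and *off* otherwise. Its *deviation* is $d_{ij}=y_{ij}-x_ix_j$. For a row $\rho$ at $j$ obtained from constraint $k$, put $a_\rho(ij)=a_k^i$ and $L_\rho(d)=\sum_e a_\rho(e)d_e$, summed over the products $e$ in $\rho$. Then (1), (2) and (3) become

$$L_\rho(d)=0,\qquad L_\rho(d)\le s_kx_j,\qquad L_\rho(d)\ge-s_k(1-x_j).\tag{4}$$

A *cap* is a row of type (1), or a row of type (2) with $s_kx_j=0$. A *floor* is a row of type (1), or a row of type (3) with $x_j=1$. Let $C(x)$ be the cone of all $d\in\mathbb R^Q$ with

$$d_e\ge0\ \ (e\text{ off}),\qquad d_e\le0\ \ (e\text{ on}),\qquad L_\rho(d)\le0\ \ (\rho\text{ a cap}),\qquad L_\rho(d)\ge0\ \ (\rho\text{ a floor}).$$

The deviation of every solution lies in $C(x)$. Conversely, let $d\in C(x)$. A row of type (3) that is not a floor contains only off products and holds automatically. A row of type (2) that is not a cap has a positive right hand side in (4). So a small positive multiple of $d$ satisfies all rows and bounds. Hence the scheme is consistent at $x$ if and only if $C(x)=\{0\}$, which can be tested by one linear program.

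Call an off product *loose* if every cap containing it also contains an on product. Part (i) below refines the sign argument in Mallach's proof of sufficiency.

**Theorem 1** *Let $x\in X$, and consider the following two properties.*

*(A) Every off product occurs in a cap.*

*(B) Every on product occurs in a floor that contains no loose product.*

*Then:*

*(i) Together, (A) and (B) imply consistency at $x$.*

*(ii) Consistency at $x$ implies (A).*

*(iii) If each loose product occurs in at most one row that is a cap or a floor, then consistency at $x$ implies (B).*

**Proof** (i) Let $d\in C(x)$. An off product that is not loose lies in a cap whose terms are all non-negative, so its deviation is zero. Let $e$ be on, and take the floor given by (B). Its off products have deviation zero, its other terms are non-positive, and their sum is non-negative. Hence $d_e=0$. Now all terms of all caps are non-negative, and (A) gives $d=0$.

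(ii) If an off product occurs in no cap, its unit vector lies in $C(x)$.

(iii) Suppose that (B) fails for the on product $e$. In each floor $\rho$ containing $e$, choose a loose product $f_\rho$. By assumption, $f_\rho$ occurs in no other cap or floor, so the chosen products are distinct. Set

$$d_e=-1,\qquad d_{f_\rho}=a_\rho(e)/a_\rho(f_\rho),$$

and let all other deviations be zero. Every floor containing $e$ has $L_\rho(d)=0$. Every other cap containing $e$ has $L_\rho(d)<0$. The remaining caps and floors contain no non-zero term. Thus $0\ne d\in C(x)$. ∎

### 3.3 Two conditions on the multiplier sets

A *gap* is an ordered pair $(j,v)$ with $jv\in Q$ such that $jv$ occurs in no upper row at $v$. The gaps are thus the violations of Conditions 1 and 2. A row at $j$ that contains $jv$ is said to *carry* the gap $(j,v)$. A product is *void* if it is off at every $x\in X$.

**Condition 4** *Every gap is carried by a row of type (1).*

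**Condition 5** *Every product $e\in Q$ that is not void occurs in a lower row that carries no gap on a product other than $e$.*

If there are no gaps, Condition 4 is vacuous and Condition 5 follows from Condition 3. So Conditions 1–3 imply Conditions 4 and 5. The converse fails, as Example 1 satisfies Conditions 4 and 5. Given the void products, both conditions can be checked in time linear in the size of (1)–(3). To establish consistency, it is always safe to treat no product as void.

A scheme is *simple* if no gap carried by a row of type (1) is carried by a second lower row. For example, a scheme is simple if it has no gaps, if $K_E=\emptyset$, or if, for each $j$, the rows at $j$ come from constraints with pairwise disjoint supports.

**Theorem 2** *Every scheme that satisfies Conditions 4 and 5 is consistent. For a simple scheme, these conditions are also necessary in each of the following settings.*

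*(a) All constraints of $K$ are assignment equations. Their supports may overlap, and $X$ is arbitrary.*

*(b) For some $t\ge1$, no product occurs in more than $t$ lower rows, and $X$ is rich in the following sense. For all disjoint $U,V\subseteq N$ with $|U|\le2$ and $|V|\le t$, some $x\in X$ is one on $U$, is zero on $V$, and satisfies all inequalities of $K_I$ strictly.*

*(c) Consistency is required for every right hand side $b\ge0$, at all binary solutions of the constraints of $K$. No product counts as void.*

**Proof** *Sufficiency.* Fix $x\in X$. We verify (A) and (B). Note that an upper row at $v$ with $x_v=0$ is a cap without on products.

Let $jv$ be off, with $x_v=0$. If $(j,v)$ is not a gap, then $jv$ lies in such a cap and is not loose. If it is a gap, then $jv$ lies in a cap by Condition 4. This proves (A).

Let $jw$ be on. Take the lower row given by Condition 5, say at $j$. It is a floor because $x_j=1$. An off product $jv$ in this row has $x_v=0$, and $(j,v)$ is not a gap. So $jv$ is not loose, which proves (B).

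*Necessity.* In setting (c), every $x\in\{0,1\}^N$ becomes feasible, with all inequalities strict, for a suitable $b\ge0$. The points described in (b) are therefore available in (c) as well.

In setting (a), Condition 4 always holds: the product of a gap $(j,v)$ occurs in some row, and this must be an equation at $j$. In settings (b) and (c), suppose that Condition 4 fails for $(j,v)$. Choose $x$ with all inequalities strict, with $x_v=0$, and with $x_j=1$ if $j\ne v$. The off product $jv$ occurs in no upper row at $v$ and in no equation at $j$. If $j\neq v$, the rows of type (2) at $j$ are not caps. So (A) fails, and the scheme is inconsistent.

Assume from now on that Condition 4 holds. Then no pair $(j,j)$ is a gap. Suppose that Condition 5 fails for $jw$. In each lower row containing $jw$, choose a gap $(u,v)$ carried by that row with $uv\ne jw$. Here $u\in\{j,w\}$. Since $v\ne u$ and $uv\ne jw$, we have $v\notin\{j,w\}$. Let $V$ be the set of the chosen indices $v$.

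There is a feasible $x$ with $x_j=x_w=1$ that is zero on $V$ and satisfies all inequalities strictly. In (b) and (c) this is immediate. In (a), take any $x\in X$ at which $jw$ is on. Each $v\in V$ shares an assignment equation with $j$ or $w$, so $x_v=0$.

At this point $x$, the following holds:

(∗) If $(u,v)$ is a gap with $x_u=1$ and $x_v=0$, then the equation carrying it is the only cap or floor that contains $uv$.

Indeed, no upper row at $v$ contains $uv$, and the rows of type (3) at $v$ are not floors. The rows of type (2) at $u$ are not caps, because the slacks are positive. No second lower row at $u$ contains $uv$, because the scheme is simple.

Every loose product is covered by (∗). To see this, let $uv$ be loose with $x_v=0$. It occurs in no upper row at $v$, so $(u,v)$ is a gap. The equation carrying this gap must contain an on product, so $x_u=1$. Hence the hypothesis of Theorem 1(iii) is met.

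Finally, let $\rho$ be any floor containing $jw$, and let $(u,v)$ be the gap chosen in it. By (∗), $\rho$ is the only cap containing $uv$. Since $\rho$ contains the on product $jw$, the product $uv$ is loose. So (B) fails for $jw$, and the scheme is inconsistent. ∎

**Remark 1** If $K_E=\emptyset$ and no product is void, Conditions 4 and 5 are equivalent to Conditions 1–3. Theorem 2 thus confirms Mallach's equivalence for systems of inequalities in settings (b) and (c). Setting (b) also covers, with $t=2$, the set of all binary solutions of disjoint cardinality equations $\sum_{i\in I_k}x_i=b_k$ with integers $2\le b_k\le|I_k|-2$.

## 4 Recognizing a consistent inductive linearization

We now drop simplicity and consider schemes that use only equations. Their consistency depends only on the variables that take part in gaps.

**Theorem 3** *Let $K_I=\emptyset$, and let $W$ be the set of indices that occur in gaps. For all $x\in X$ and $d\in C(x)$, we have $d_{ij}=0$ unless $i,j\in W$. Consistency can be decided with at most $2^{|W|}$ linear programs and $2^{|W|}$ tests of whether a vector in $\{0,1\}^W$ extends to a point of $X$.*

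**Proof** Let $j\notin W$. Every product $ij\in Q$ occurs in an equation at $i$ and in an equation at $j$. If $ij$ is off, one of these contains only off products, so $d_{ij}=0$. Thus $d_{ij}\le0$ for all $i$, and the equations at $j$ force all these deviations to zero. The sign restrictions on the remaining deviations depend only on the restriction of $x$ to $W$. It therefore suffices to test $C(x)=\{0\}$ once for each restriction that occurs in $X$. ∎

The exponential dependence on $|W|$ is unlikely to be avoidable, even when the extension tests are easy. In the quadratic assignment problem (QAP) of order $q$, the variables are the edges of the complete bipartite graph on $q$ facilities and $q$ locations. The set $X$ consists of the perfect matchings, and each node gives an assignment equation. Multiplying each equation by each variable yields the $2q^3$ equations of Adams and Johnson (1994), with symmetric variables identified.

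**Problem 1** (*QAP Consistency*) Given $q$ in unary and a subset of these $2q^3$ equations, decide whether they form a consistent scheme.

The void products of the QAP are the pairs of distinct edges with a common node. So if each gap is carried by only one equation, Theorem 2(a) solves Problem 1 in polynomial time. In general, Theorem 3 and bipartite matching solve it in time $2^{|W|}q^{O(1)}$.

**Theorem 4** *QAP Consistency is coNP-complete, even if only $O(q)$ equations are omitted and every gap is carried by exactly two equations. Under the exponential time hypothesis, it cannot be solved in time $2^{o(|W|)}q^{O(1)}$.*

**Proof** A perfect matching $x$ with $C(x)\ne\{0\}$ certifies inconsistency, so the problem is in coNP.

We reduce from the satisfiability of formulas with clauses $C_1,\dots,C_m$, $m\ge2$, in which each variable occurs exactly three times, in three different clauses, twice positively and once negatively. The transformation of Tovey (1984) brings a 3-CNF formula into this form with linear growth. First remove the clauses with pure literals, repeatedly. Then replace the $r\ge2$ occurrences of each variable by copies $z_1,\dots,z_r$ and add the clauses $\bar z_i\vee z_{i+1}$ cyclically. Finally, negate copies where needed. We regard each clause as a set of occurrences.

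*Construction.* Take pairwise disjoint edges $h$, $g_1,\dots,g_m$, and $\ell_o$ for each occurrence $o$. Let $\mathcal A$ be the set of these edges. For each variable of the formula, take a path with three edges on four new nodes. Its middle edge is named $u_o$ for the negative occurrence $o$, and its outer edges are named $u_o$ for the two positive occurrences. Two distinct edges $u_o,u_{o'}$ then share a node exactly if $o$ and $o'$ are complementary. For a formula with $\nu$ variables, we have used $q=1+m+5\nu$ nodes on each side.

Write $e*f$ for the edge that joins the facility of $e$ to the location of $f$. With $g_{m+1}=g_1$, define

$$\begin{aligned}
O_h&=\{g_t*g_{t+1}\mid 1\le t\le m\},\\
O_{g_t}&=\{h*\ell_o,\ \ell_o*h\mid o\in C_t\},\\
O_{\ell_o}&=\{g_t*u_o,\ u_o*g_t,\ u_o\}\qquad\text{for }o\in C_t,
\end{aligned}$$

and $O_j=\emptyset$ for $j\notin\mathcal A$. No variable occurs twice in a clause, so these sets are pairwise disjoint. They are also disjoint from $\mathcal A$.

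For each $j\in\mathcal A$ and $v\in O_j$, omit the two equations at $v$ that belong to the end nodes of $j$. Keep all others. This omits $O(q)$ equations, none of them at a member of $\mathcal A$. The gaps are exactly the pairs $(j,v)$ with $v\in O_j$, and each is carried by two equations.

*The possible deviations.* Let $x$ be a perfect matching and $d\in C(x)$. If $d_{iv}>0$, then one factor is zero, say $x_v=0$. No equation at $v$ can then contain $iv$. Hence, after naming the factors suitably,

$$d_{iv}>0\quad\Longrightarrow\quad v\in O_i\ \text{ and }\ x_v=0.\tag{5}$$

Let $v\notin\mathcal A$. If $x_v=0$, all $d_{iv}$ are non-negative. If $x_v=1$, all $d_{iv}$ are non-positive, by (5) and $O_v=\emptyset$. In both cases all terms of the equations at $v$ vanish. So $d_{iv}=0$ unless $v\in O_i$.

Every non-zero deviation therefore has the form $d_{ji}$ with $j\in\mathcal A$ and $i\in\mathcal A\cup O_j$. The equations at $j$ say that these values sum to zero at each node. Put $\lambda=-d_{h,g_1}$ and $\lambda_o=-d_{g_t,\ell_o}$ for $o\in C_t$. By (5), these numbers are non-negative. The equations at $h$, at $g_t$ and at $\ell_o$ give, respectively,

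$$\begin{aligned}
&d_{h,g_t}=-\lambda,\qquad d_{h,\,g_t*g_{t+1}}=\lambda,\\
&d_{g_t,\,h*\ell_o}=d_{g_t,\,\ell_o*h}=\lambda_o,\qquad \sum_{o\in C_t}\lambda_o=\lambda,\\
&d_{\ell_o,\,g_t*u_o}=d_{\ell_o,\,u_o*g_t}=\lambda_o,\qquad d_{\ell_o,u_o}=-\lambda_o,
\end{aligned}\tag{6}$$

for all $t$ and $o\in C_t$. For every remaining pair $j,i\in\mathcal A$, the edge $i$ meets no other edge of $\mathcal A\cup O_j$, so $d_{ji}=0$. Conversely, deviations of this form satisfy all equations at members of $\mathcal A$. They also satisfy the equations kept at any $v\notin\mathcal A$, since these contain no non-zero term.

*Equivalence.* If $d\ne0$, then (6) gives $\lambda>0$. Each clause then contains an occurrence $o$ with $\lambda_o>0$. For such an occurrence $d_{\ell_o,u_o}<0$, so $x_{u_o}=1$. Since $x$ is a matching, no two of these occurrences are complementary, and the formula is satisfiable.

Conversely, given a satisfying assignment, choose one true occurrence in each clause. The corresponding edges $u_o$ form a matching together with $\mathcal A$. Extend it to a perfect matching $x$. Set $\lambda=1$, set $\lambda_o=1$ for the chosen occurrences and $\lambda_o=0$ for the others, and define $d$ accordingly. Its negative entries belong to on products. Each positive entry involves an edge $e*f\notin\mathcal A$ that meets an edge of $\mathcal A$, so it belongs to an off product. Hence $0\ne d\in C(x)$.

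The scheme is thus inconsistent exactly if the formula is satisfiable. Moreover, $|W|$ is linear in the number of clauses of the original 3-CNF formula. Under the exponential time hypothesis, 3-SAT cannot be solved in time subexponential in that number (Impagliazzo et al. 2001). ∎

## 5 Products of higher degree

For $S\subseteq N$, write $x_S=\prod_{i\in S}x_i$. Let $\emptyset\ne J\subseteq N$. A *row with base $J$* is obtained by multiplying an equation by $x_J$, an inequality by $x_J$, or an inequality by $x_{J\setminus\{j\}}(1-x_j)$ for some $j\in J$. One then applies $x_i^2=x_i$ and replaces each $x_S$ with $|S|\ge2$ by a variable $y_S\in[0,1]$.

As before, rows of the first two kinds are upper rows, and rows of the first and third kinds are lower rows. The *leading* monomials of a row obtained from constraint $k$ are the sets $J\cup\{i\}$ with $i\in I_k\setminus J$. Its other monomials have degree at most $|J|$. Let $Q$ consist of all $S$ with $|S|\ge2$ that occur in some row, whether leading or not.

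**Theorem 5** *Suppose that every $S\in Q$ has the following two properties.*

*(4′) It is leading in an equation, or in two upper rows with different bases.*

*(5′) It is leading in a lower row, with base $J$ say, whose other leading monomials are each leading in some upper row with a base different from $J$.*

*Then, at every $x\in X$, the rows imply $y_S=x_S$ for all $S\in Q$.*

**Proof** Put $d_S=y_S-x_S$. Assume inductively that $d_S=0$ whenever $|S|\le r$, which is vacuous for $r=1$. For a row with $|J|=r$, let $L(d)=\sum_{i\in I_k\setminus J}a_k^id_{J\cup\{i\}}$. Depending on its kind, the row becomes

$$L(d)=0,\qquad L(d)\le s_kx_J,\qquad\text{or}\qquad L(d)\ge-s_kx_{J\setminus\{j\}}(1-x_j).$$

In particular, an upper row with $x_J=0$ forces the deviations of all its leading monomials to zero.

Let $S\in Q$ with $|S|=r+1$ and $x_S=1$, and take the row given by (5′). Since $x_J=1$, it gives $L(d)\ge0$. Consider a leading monomial $J\cup\{v\}$ with $x_v=0$. It is leading in an upper row with a base $J'\ne J$. Then $v\in J'$, so $x_{J'}=0$ and its deviation vanishes. All remaining terms of $L(d)$ are non-positive, so $d_S=0$.

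Now let $S\in Q$ with $|S|=r+1$ and $x_S=0$. If $S$ is leading in an equation, all terms of that equation are non-negative by the previous paragraph, so $d_S=0$. Otherwise, $S$ is leading in upper rows with bases $J\ne J'$. Since $S=J\cup J'$, one of $x_J$ and $x_{J'}$ is zero, and again $d_S=0$. ∎

Thus each monomial needs to be leading in at most two upper rows and one lower row, whatever its degree.

## 6 Example applications

### 6.1 Semi-assignment constraints

Consider two assignment equations with disjoint supports of sizes $\alpha,\beta\ge2$. Let $X$ contain all their binary solutions, and let $P$ consist of the $\alpha\beta$ products between the two supports. There are $\alpha+\beta$ rows containing such products, and Conditions 1 and 2 require all of them. Any one of them is redundant, by the familiar linear dependence among transportation constraints.

Theorem 2(a) shows that no two can be omitted. If the omitted rows are at variables from different supports, the product of these variables is no longer induced. If they are at $v$ and $v'$ from the same support, each product $jv$ occurs only in the row at $j$. That row carries the gap $(j,v')$, so Condition 5 fails.

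### 6.2 The size of a most compact linearization

Mallach (2021) looks for a smallest scheme with $Q\supseteq P$ among those that satisfy Conditions 1–3, for a given working set $K$. This restriction can be expensive.

**Theorem 6** *For each $n=s^2$ with $s\ge3$, there are a set $K$ of assignment equations in $n$ variables and a set $P$ with the following property. A scheme with $n$ rows induces $P$ and satisfies Conditions 4 and 5, while every scheme over $K$ that induces $P$ and satisfies Conditions 1–3 has at least $(n-\sqrt n)^2/4$ rows.*

*Conversely, if every factor of a product in $P$ occurs in a constraint of $K$, then any scheme with $R$ rows that induces $P$ can be replaced by one with at most $3nR$ rows that induces $P$ and satisfies Conditions 1–3.*

**Proof** Let $T=\binom s2$. Take the $2T+s=n$ variables $p_i$, $w_a$ and $v_{ab}$, with the equations

$$\sum_{i=1}^Tp_i=1,\qquad\sum_{a=1}^sw_a=1,\qquad v_{ab}+w_a+w_b=1\quad(1\le a<b\le s).$$

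Let $P=\{p_1v_{ab}\mid a<b\}$. Multiply the first equation by every $w_a$, the second by every $p_i$, and each remaining equation by $p_1$. This gives $n$ rows. The only gaps are the pairs $(p_1,v_{ab})$, each carried by an equation that carries no other gap. Each product $p_iw_a$ occurs in a row at $w_a$, which carries no gap. So Conditions 4 and 5 hold.

Under Conditions 1 and 2, the product $p_1v_{ab}$ requires the first equation to be multiplied by $v_{ab}$. This induces $p_iv_{ab}$ for all $i$. Each of these products requires the only equation containing $v_{ab}$ to be multiplied by $p_i$. These are $T^2=(n-\sqrt n)^2/4$ distinct rows.

For the converse, consider a row at $j$ that comes from constraint $k$ and contains a product of $P$. Choose $\ell\in K$ with $j\in I_\ell$. Multiply constraint $k$ by $x_i$ for all $i\in I_\ell$, and also by $1-x_i$ if it is an inequality. Multiply constraint $\ell$ by $x_i$ for all $i\in I_k$. These at most $3n$ rows induce exactly the products between $I_k$ and $I_\ell$ and satisfy Conditions 1–3. The union of these schemes over all such rows has the required properties. ∎

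The comparison keeps $K$ fixed. If the bounds $x_j\le1$ are added to $K$, each gap can be closed by one further row.

### 6.3 Polynomial knapsack and cardinality problems

Suppose that $K$ consists of a single equation or inequality with support $N$, and that all monomials of degree at most $D$ are to be linearized. For an inequality, level $D-1$ of the RLT multiplies it by $2^{D-1}\binom n{D-1}$ factors. Theorem 5 needs far fewer.

We use Theorem 1.1 of Pikhurko (2025): for all $n>r\ge1$, there is a family of at most $\frac{6.239}{r+1}\binom nr$ subsets of $N$ of size $r$ such that every subset of size $r+1$ contains one of them. For $r=0$, the family $\{\emptyset\}$ has the same property.

**Theorem 7** *Let $K$ consist of one constraint with support $N$, and let $2\le D\le n/3$. Let $R$ be the least number of rows, with bases of size at most $D-1$, that induce all monomials of degrees $2,\dots,D$ and force $y_S=x_S$ for them at every $x\in X$. Then*

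$$\frac1D\binom n{D-1}\ \le\ R\ \le\ \frac{116}D\binom n{D-1}.$$

**Proof** Each row contains at most $n-D+1$ of the $\binom nD$ monomials of degree $D$. This gives the lower bound.

For the upper bound, fix $1\le r\le D-1$, and put $p=\lfloor(r+1)/2\rfloor$ and $p'=r+1-p$. Take Pikhurko's families $G$ of $(p-1)$-sets and $G'$ of $(p'-1)$-sets, and relabel each by a uniformly random permutation of $N$. We extend them along the order of $N$, a device also used in Pikhurko's proof. Let $F_r$ consist of the $r$-sets whose $p-1$ smallest elements form a member of $G$, or whose $p'-1$ largest elements form a member of $G'$.

Every $(r+1)$-set contains two different members of $F_r$. One arises by deleting a suitable element among its $p$ smallest, and the other by deleting a suitable element among its $p'$ largest. A fixed $r$-set belongs to $F_r$ with probability at most

$$6.239\Big(\frac1p+\frac1{p'}\Big)\le\frac{6.239\cdot4.5}{r+1}<\frac{29}{r+1}.$$

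So we may assume $|F_r|\le29\beta_r$, where $\beta_r=\binom nr/(r+1)$.

For each $r$ and each $J\in F_r$, take the upper row with base $J$. If the constraint is an inequality, also take one lower row with base $J$. Every monomial of degree $2,\dots,D$ is then leading in a lower row and in two upper rows with different bases. Hence (4′) and (5′) hold. Finally, $\beta_r/\beta_{r-1}=(n-r+1)/(r+1)\ge2$ for $r\le D-1$. The number of rows is therefore at most $58\sum_{r=1}^{D-1}\beta_r\le116\,\beta_{D-1}$. ∎

## 7 Conclusion and outlook

Conditions 4 and 5 guarantee consistency for strictly more schemes than Conditions 1–3, and they are exact for simple schemes in the three settings of Theorem 2. For the QAP, the complexity changes exactly at the boundary of this class. Consistency can be decided in polynomial time if each gap is carried by one equation, and the problem is coNP-complete if each is carried by two.

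For degrees above two we have proved sufficiency only. Our results also concern binary points, and omitting rows can weaken the linear relaxation, as Example 1 shows. Whether the smaller formulations are solved faster in practice remains to be tested.
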